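# Exact Constrained MAP Inference on Minor-Free Graphs in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give an exact algorithm for MAP inference in binary submodular random fields under several global constraints. Multi-dimensional parametric mincuts solve this problem only for the constraint instances at which the Lagrangian dual is tight. We show that *every* instance can be solved in deterministic quasi-polynomial time if the graph of the field excludes a fixed minor, as the 4-neighbour pixel grid does. The energy may have arbitrary unary terms and clique potentials. We allow any fixed number of linear equalities and submodular inequalities with polynomially bounded integer values. The result therefore covers every minor-closed class except the class of all graphs, where the problem is NP-hard. Our algorithm replaces the Lagrange multiplier by a predictor that needs only polylogarithmically many corrections. It also handles soft constraints, and a variant works on arbitrary graphs when the optimal foreground has small treewidth. We apply it to segmentation with prescribed statistics, project selection, sparsest cut and network interdiction.

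## 1 Introduction

A Markov Random Field (MRF) describes a distribution over the labellings of a graph by an energy function. Its Maximum a Posteriori (MAP) labelling is the one of least energy. When the labels are binary and the energy is submodular, this labelling can be found in polynomial time.

One often knows more about the answer than local potentials can express. An object in an image may have a known area, centre and spread, and a boundary of limited length [14, 16]. Such statistics couple all the variables, and imposing even one of them makes inference NP-hard on general graphs.

The standard response is to move the constraints into the energy with Lagrange multipliers. Parametric mincuts do this for one constraint [9, 15]. Lim, Jung and Kohli [16] do it for several, and compute the *characteristic set* of labellings that minimize the Lagrangian for some multiplier. Each of these labellings is optimal for its own statistics, but nothing is guaranteed for other values. For the cut function of a connected graph and a size constraint, the characteristic set contains only the two constant labellings. This leaves open how hard the remaining instances are on the graphs used in practice.

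### 1.1 Our contribution

We show that on graphs with no $K_t$ minor, for any fixed $t$, all constraint instances can be solved exactly in quasi-polynomial time. With $n$ variables and $m$ integer-valued submodular constraints of range $R$, the running time is
$$2^{O(m^4\log^{14}(2mnR))}$$
times a polynomial in the input length (Theorem 1). The values of the energy itself are unrestricted. For this problem, the best published worst-case bound we know is $2^{O(\sqrt n)}R^{O(m)}$, by dynamic programming over separators [2].

The hypotheses cannot simply be dropped. The problem becomes NP-hard on the 8-neighbour grid, with an *equality* constraint on the boundary length, with unboundedly many constraints, or with exponentially large constraint values (Theorem 3).

The main tool is a filtering lemma that holds on every graph. Suppose a long list of candidate sets contains many disjoint pieces of the optimal foreground. The lemma uses polylogarithmically many guessed bits to keep all these pieces and discard every candidate that would lead to a wrong conclusion. It needs no Lagrange multiplier to exist.

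The excluded minor is used to build short candidate lists. On arbitrary graphs, such lists are also available when the optimal foreground has small treewidth (Theorem 2).

### 1.2 Related work

Klodt and Cremers [14] treat moment constraints by convex relaxation and rounding. Nagano, Kawahara and Aihara [18] solve size-constrained submodular minimization for the sizes exposed by the minimum norm base. For general submodular functions given by an oracle, Svitkina and Fleischer [23] prove polynomial lower bounds on the approximation ratio under a size constraint. Aprile et al. [3] solve related integer programs in polynomial time when all subdeterminants are bounded, which we do not assume.

Several special cases have been studied on planar graphs. Duality gives pseudo-polynomial algorithms for quotient cuts [19] and for interdiction with one source and one sink [21]. Patel [20] extends the former to bounded genus. Fox, Klein and Mozes [8] give a bicriteria approximation scheme for planar bisection. Bentert, Fomin and Golovach [4] solve planar densest $k$-subgraph in time $2^{\tilde O(\sqrt k)}n^{2.49}$.

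Our proof borrows several ideas. The predictor is the halving rule on the number of shattered sets, which Alon, Hanneke, Holzman and Moran [1] use for partial concept classes. We bound the dimension of our class by a pigeonhole argument on subset sums, as in [7]. We also use $\varepsilon$-nets [13], heavy paths [22] and Grohe's decomposition theorem [12]. Our rules are a conditional form of the persistency tests of pseudo-Boolean optimization [6].

## 2 Setup and preliminaries

### 2.1 Energy minimization

Let $G=(V,E)$ be a graph with at most $n$ vertices, where $n\ge2$. We identify a binary labelling with its foreground $X\subseteq V$. For $W\subseteq V$, let $N(W)$ be the set of vertices outside $W$ that have a neighbour in $W$. An *energy on $G$* is a function
$$f(X)=\sum_{c}\phi_c(X\cap c),$$
where $c$ ranges over cliques of $G$ and the potentials $\phi_c$ are given as tables of rationals. It is *submodular* if $f(X)+f(X')\ge f(X\cup X')+f(X\cap X')$ for all $X,X'$.

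Fixing the labels outside $W$ gives a submodular energy on $G[W]$. The *complemented* energy $X\mapsto f(V\setminus X)$ is also submodular.

### 2.2 Energy minimization with constraints

We consider the problem
$$\min_{X\subseteq V}\ \{f(X):\ h_i(X)\le b_i,\ 1\le i\le m\}. \tag{P}$$
Here $f,h_1,\dots,h_m$ are submodular energies on $G$. The $h_i$ are integer-valued, and we are given an integer $R\ge1$ with $|h_i(X)-h_i(X')|\le R$ for all $i,X,X'$. A linear equality is written as two inequalities. We put $\ell=\lceil\log_2(2mnR)\rceil$, and $O^*(\cdot)$ hides a polynomial in the input length.

We may assume that $f$ is injective. To arrange this, clear its denominators and add the unary term $2^{-j}$ at the $j$-th vertex. A feasible instance then has a unique minimizer $X^*$.

Write $H=(h_1,\dots,h_m)$ and $F=(H,f)$, and compare vectors coordinatewise. The effect of flipping a set $Z$ is
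$$\Delta_X(Z)=F(X\triangle Z)-F(X).$$
We use three properties.

- **(L) Locality.** For fixed $Z$, the vector $\Delta_X(Z)$ depends only on $X\cap(Z\cup N(Z))$.
- **(S) Submodularity.** If $Q\subseteq X$ and $Z\cap X=\emptyset$, then $\Delta_X(Z)\le\Delta_Q(Z)$.
- **(O) Optimality.** If $Z\ne\emptyset$, then $\Delta_{X^*}(Z)\not\le0$.

**Lemma 1.** *Let $Z_1,\dots,Z_r$, with $r\ge1$, be nonempty and pairwise disjoint. Suppose each lies either inside or outside $X^*$, and no edge joins an inside set to an outside set. Then $\sum_j\Delta_{X^*}(Z_j)\not\le0$.*

*Proof.* Let $Z^-$ and $Z^+$ be the unions of the inside and the outside sets. By (L),
$$\Delta_{X^*}(Z^-\cup Z^+)=\Delta_{X^*}(Z^-)+\Delta_{X^*}(Z^+).$$
The map $\Delta_{X^*}$ vanishes at $\emptyset$ and is submodular on the subsets of $X^*$, so it is subadditive on disjoint subsets of $X^*$. The same holds outside $X^*$. Hence $\Delta_{X^*}(Z^-\cup Z^+)\le\sum_j\Delta_{X^*}(Z_j)$, and (O) gives the claim. ∎

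### 2.3 Graphs with an excluded minor

Call a graph *$\kappa$-flat* if each of its connected minors of radius $r$ has treewidth at most $\kappa r$. Planar graphs are $3$-flat (see [12, Proposition 3.4]). The *torso* of a bag in a tree decomposition is the subgraph induced on the bag, with its intersection with each neighbouring bag made into a clique.

**Fact 1** (Grohe [12, Theorem 4.2 and Lemma 4.4]). *For every $t$ there are constants $\kappa,\mu$ and a polynomial-time algorithm with the following property. Given a $K_t$-minor-free graph, it computes a tree decomposition in which every torso becomes $\kappa$-flat after the deletion of at most $\mu$ vertices.*

A $\kappa$-flat graph has no $K_{\kappa+2}$ minor. By Mader's theorem [17], all its minors have average degree at most some constant $a=a(\kappa)$.

We also use the standard fact that, for any nonnegative vertex weights, every tree decomposition has a bag whose removal leaves only components of at most half the total weight. Constants in $O(\cdot)$ may depend on $t$.

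## 3 Computing the constrained minimizer

### 3.1 Algorithm description

We describe a procedure that may *guess* bits. The actual algorithm runs it on all guesses and returns the best feasible output, or reports infeasibility if there is none. It is therefore enough to show that some run outputs $X^*$.

The procedure has an *oracle* that solves (P), for any bounds $b$, after the labels outside a set of at most $n/2$ vertices have been fixed. The oracle is a recursive call. Instances with at most one vertex are solved directly.

**Definition 1 (Rule).** A *rule* is a pair $(Y,W)$ of disjoint vertex sets, its *premise* and its *body*, with $W\neq\emptyset$.

- It is *sound* if $Y\subseteq X^*$ implies $W\subseteq X^*$.
- It is *exact* if $Y\cup W\subseteq X^*$ and $N(W)\cap X^*\subseteq Y$.

Its *territory* is $W\cup(N(W)\setminus Y)$. A rule *hits* a rule $\rho$ if its body meets the territory of $\rho$. In particular, every rule hits itself.

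**Definition 2 (Profile).** The *profile* of $(Y,W)$ is the set of coordinatewise minimal vectors in
$$\{\Delta_{Y\cup W}(Z):\ \emptyset\ne Z\subseteq W\}.$$
Its members are called *entries*.

A profile has at most $(2R+1)^m$ entries. If $|W|\le n/2$, the oracle computes it as follows. For every $z\in W$ and $\delta\in\{-R,\dots,R\}^m$, minimize the last coordinate of $\Delta_{Y\cup W}(Z)$ over $z\in Z\subseteq W$, subject to the other coordinates being at most $\delta$. Then keep the minimal vectors found.

If $X^*$ were the unique minimizer of a Lagrangian $f+\lambda^TH$ with $\lambda\ge0$, we could accept a rule whenever all its entries have positive inner product with $(\lambda,1)$. In general there is no such $\lambda$, so we predict these signs instead.

**Definition 3 (Predictor).** Let $v_1,\dots,v_M$ be the entries of all rules in a list, counted separately for each rule. A *signing* is a map $s$ from a subset of $\{1,\dots,M\}$ to $\{\pm1\}$. It is *consistent* if
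$$\sum_{j\in I}s(j)v_j\not\le0\quad\text{for every nonempty } I\subseteq\operatorname{dom}s .$$
A set $I$ disjoint from $\operatorname{dom}s$ is *shattered* for $s$ if all $2^{|I|}$ extensions of $s$ to $I$ are consistent. Let $\Psi(s)$ be the number of such sets.

For $j\notin\operatorname{dom}s$, the *prediction* $\pi_s(j)$ is the sign whose assignment to $j$ gives the larger value of $\Psi$, with ties resolved as $+1$. A *correction* extends $s$ by setting $s(j)=-\pi_s(j)$.

Let $d$ be the least positive integer with $2^d>(2dR+1)^m$, so that $d=O(m\ell)$. Put $k=\lceil d\log_2(M+1)\rceil$ and $q=\lfloor\log_2n\rfloor$.

> **Algorithm 1: RuleFilter.** The input is a list of $L$ rules with their profiles. Make $q+1$ passes as follows, and output all rules accepted in any pass.
>
> 1. Make every rule live, and let $s$ be the empty signing.
> 2. Guess at most $\lceil2k\ln(L+1)\rceil$ rules. Accept them, and kill every rule that hits one of them.
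> 3. At most $k$ times, guess a live rule $\rho$ and one of its entries $j$, and correct $s$ at $j$. If now $s(j)=+1$, accept $\rho$ and kill every rule that hits $\rho$. Otherwise kill every rule that $\rho$ hits.
> 4. Accept every live rule all of whose entries $j$ have $\pi_s(j)=+1$.

To *filter* a list whose profiles are not given, we first guess and accept at most one rule with $|W|>n/2$, and discard the other such rules. We then compute the remaining profiles with the oracle and run RuleFilter.

**Reduction to one torso.** Apply Fact 1 and choose a bag whose removal leaves components of at most $n/2$ vertices. We call these components *attachments*. Guess the at most $\mu$ exceptional vertices of the torso and their labels, fix these labels, and delete the vertices from the instance. We keep the names $G$ and $X^*$ for what remains.

Let $B$ be the rest of the bag and $\Gamma$ the rest of the torso. Then $\Gamma$ is $\kappa$-flat and contains $G[B]$. For each attachment $C$, the set $N(C)$ is a clique of $\Gamma$, and so has at most $\kappa+1$ vertices. For planar $G$ one may simply take $\Gamma=G$.

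Lemma 5 below computes maps $e_C:2^{N(C)}\to2^C$ such that
$$e_C(X^*\cap N(C))=X^*\cap C\quad\text{for every attachment } C. \tag{1}$$
The *lift* of a rule $(Y,D)$ with $Y,D\subseteq B$ is the rule
$$\Big(Y,\ \ D\cup\bigcup_{C:\,N(C)\cap D\ne\emptyset}e_C\big((Y\cup D)\cap N(C)\big)\Big).$$

**Definition 4 (Segment).** Fix a rooted spanning tree in each component of $\Gamma$. Join each non-leaf vertex to a child with the largest subtree. These edges partition $B$ into *heavy paths*. A *segment* is the vertex set of a subpath of a heavy path.

There are at most $n^2$ segments. A path from a vertex to its root uses at most $\log_2n$ edges that lie on no heavy path. Let $\sigma=O(\log n)$ be the number given by Lemma 6 below.

The next procedure takes a set $P\subseteq B$ of known foreground vertices and the set $A\subseteq B$ of undecided vertices, and enlarges $P$.

> **Algorithm 2: Grow$(P,A)$.** Let $\mathcal Y$ consist of all sets $P\cup(S\cap A)$, where $S$ is a union of at most $\sigma(q+1)$ segments. For a set $\mathcal A$ of rules write
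> $$\operatorname{cl}(Y)=Y\cup\bigcup\{D:(Y,D)\in\mathcal A\}.$$
> Start with $\mathcal A=\emptyset$, repeat the following $q+1$ times, and return $\operatorname{cl}(P)$.
>
> 1. List all rules $(Y,D)$ such that $Y\in\mathcal Y$ and $D$ is a component of $\Gamma[\operatorname{cl}(Y')\setminus Y]$ for some $Y'\in\mathcal Y$.
> 2. Filter their lifts, and replace $\mathcal A$ by the set of listed rules whose lifts are accepted.

> **Algorithm 3: RegionSearch.**
>
> 1. Reduce to one torso. Compute the maps $e_C$ for the instance and for the complemented instance. Set $P_0=P_1=\emptyset$.
> 2. Repeat $\lceil\log_{4/3}n\rceil+2$ times: set $A=B\setminus(P_0\cup P_1)$, replace $P_1$ by Grow$(P_1,A)$, and replace $P_0$ by Grow$(P_0,A)$ run on the complemented instance.
> 3. Output $P_1\cup\bigcup_Ce_C(P_1\cap N(C))$, together with the deleted vertices labelled $1$.

**Example of execution.** We illustrate the predictor on isolated vertices with distinct costs $c_j$ and the constraint $|X|=b$, so that $H(X)=(|X|,-|X|)$. The rule $(\emptyset,\{j\})$ has the single entry $(-1,1,-c_j)$. A signing is consistent exactly when every vertex signed $+1$ is cheaper than every vertex signed $-1$.

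The shattered sets are then the empty set and the singletons whose cost lies between the two groups. Each correction halves their number, so the predictor performs a binary search for the Lagrange multiplier. With unequal weights in the constraint, a multiplier need not exist, but the halving still works.

### 3.2 Correctness of the algorithm

The remaining proofs are given in the Appendix. The first lemma turns a misjudged rule into a way of changing $X^*$.

**Lemma 2.** *Let $(Y,W)$ be a rule.*

*(a) If it is exact, each of its entries equals $\Delta_{X^*}(Z)$ for some nonempty $Z\subseteq W$.*

*(b) If it is not sound, it has an entry $v$ with $\Delta_{X^*}(W\setminus X^*)\le-v$.*

**Lemma 3.** *Starting from the empty signing, any sequence of corrections that keeps the signing consistent has length at most $k$. For signings with at most $k$ assigned entries, a prediction can be computed in time $O^*(2^{O(k)})$.*

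Together with Lemma 1, these give the filtering lemma.

**Lemma 4.** *Let $G$ be any graph. Suppose a list of $L$ rules contains a set $\mathcal T$ of exact rules with pairwise disjoint bodies. Put $\Lambda=\log_2(L+1)+m\ell$. Then RuleFilter guesses $O(m\ell^2\Lambda^3)$ bits, each run takes time $O^*(2^{O(m\ell\Lambda)})$, and some run accepts all of $\mathcal T$ and no unsound rule.*

At most one member of $\mathcal T$ has a body larger than $n/2$. The same guarantee therefore holds when we filter a list using the oracle.

Call a rule $(Y,D)$ on $B$ *$\Gamma$-exact* if $Y\cup D\subseteq X^*$ and $N_\Gamma(D)\cap X^*\subseteq Y$. Call two sets *separated* if they are disjoint and no edge of $\Gamma$ joins them.

**Lemma 5.** *(a) Maps satisfying (1) are obtained, on some run, by filtering one list of size $2^{O(m\ell)}$.*

*(b) Assume (1). A rule whose lift is sound is sound. The lift of a $\Gamma$-exact rule is exact. Two $\Gamma$-exact rules with separated bodies have lifts with disjoint bodies.*

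It remains to show that Grow makes progress. For a colouring $\xi:B\to\{0,1\}$, a *region* is a component of the subgraph of $\Gamma$ induced by one colour. A region is *simple* if it is adjacent to at most $2a$ other regions. Colourings are used only in the analysis.

**Lemma 6.** *There is $\sigma=O(\log n)$ with the following property. For every colouring, every simple region $K$ and every $D\subseteq K$, there is a union $S\subseteq K$ of at most $\sigma$ segments such that each component of $\Gamma[K\setminus S]$ contains at most $|D|/2$ vertices of $D$.*

**Lemma 7.** *Assume (1). Let $P,A\subseteq B$ be disjoint, with $P\subseteq X^*\cap B\subseteq P\cup A$. Let $\xi$ be any colouring that agrees with the labelling $X^*$ on $A$. Then some run of Grow$(P,A)$ returns a subset of $X^*\cap B$ that contains $P$ and contains $K\cap A$ for every simple region $K$ of colour $1$.*

A constant fraction of the regions are simple, so logarithmically many rounds determine all labels.

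**Theorem 1.** *For every fixed $t$, problem (P) on $K_t$-minor-free graphs can be solved exactly by a deterministic algorithm in time $O^*\big(2^{O(m^4\ell^{14})}\big)$. For fixed $m$ and $R=n^{O(1)}$, this is $O^*\big(2^{O(\log^{14}n)}\big)$.*

## 4 Variants and limits

### 4.1 Soft constraints

**Corollary 1.** *Within the time bound of Theorem 1 we can minimize $f(X)+p(H(X))$ exactly, for any polynomial-time computable penalty $p$ that is nondecreasing in each coordinate $i$ for which $h_i$ is not linear.*

*Proof.* For each of the $(2R+1)^m$ integer vectors $b$ with $\|b-H(\emptyset)\|_\infty\le R$, solve (P) with equality in the linear coordinates. Return the best result. If $X^\circ$ is optimal, the solution for $b=H(X^\circ)$ has energy and penalty no larger than those of $X^\circ$. ∎

### 4.2 Arbitrary graphs

Since Lemma 4 makes no assumption on $G$, we can restrict the solution instead of the graph.

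**Theorem 2.** *Let $G$ be arbitrary, and suppose that every minimizer $X$ of (P) induces a subgraph of treewidth at most a given $w\ge1$. Then a minimizer can be found deterministically in time $O^*\big(2^{(mw\ell)^{O(1)}}\big)$.*

### 4.3 Hardness

Let $\partial(X)$ be the *boundary length* of $X$, that is, the number of edges with exactly one end in $X$. The following reductions are standard. We include them to mark the limits of Theorem 1.

**Theorem 3.** *Constrained minimization of a pairwise submodular energy is NP-hard, under polynomial-time Turing reductions, in each of the following cases.*

1. *The graph is an 8-neighbour grid and the only constraint is $|X|=b$.*
2. *The graph is a 4-neighbour grid and the only constraint is $\partial(X)=b$.*
3. *The graph has no edges, and there is either one linear equality with coefficients written in binary, or an unbounded number of linear equalities with coefficients in $\{0,1\}$.*

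A minor-closed class either excludes some $K_t$ or contains every graph. Theorems 1 and 3 therefore give a dichotomy.

**Corollary 2.** *Fix $m\ge2$ and consider (P) with $R=n^{O(1)}$ on a minor-closed class. The problem is NP-hard for the class of all graphs, and is solvable in quasi-polynomial time for every other class.*

## 5 Applications

### 5.1 Labelling problems in computer vision

Consider foreground-background segmentation on the 4-neighbour grid with any pairwise submodular energy. Let pixel $i$ have coordinates $(u_i,v_i)$. The size, mean, variances and covariance of the foreground are determined by the sums over $i\in X$ of
$$1,\quad u_i,\quad v_i,\quad u_i^2,\quad u_iv_i,\quad v_i^2 .$$
These six statistics are linear and have range $O(n^3)$. The boundary length is submodular and has range at most $2n$.

We can therefore prescribe any of the six statistics, exactly or within intervals, together with an upper bound on the boundary length. The MAP segmentation is then found in quasi-polynomial time. These are the statistics considered in [16], except that the boundary length is bounded instead of prescribed. By Theorem 3, this exception is necessary unless NP has quasi-polynomial algorithms.

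On 8-neighbour and three-dimensional grids, Theorem 2 gives quasi-polynomial time when the optimal foreground has polylogarithmic treewidth, as thin tree-like objects do.

### 5.2 Combinatorial optimization

Throughout this section the underlying undirected graph excludes a fixed minor.

**Cuts and dense subgraphs.** Directed and undirected cut functions with nonnegative capacities are submodular. So is minus the number of edges inside $X$. Thus minimum bisection, its directed version and densest $k$-subgraph can be solved exactly in quasi-polynomial time. Trying every size does the same for uniform sparsest cut. One may also add a fixed number of budgets on other cut functions with polynomially bounded integer capacities.

**Project selection.** A prerequisite "$u$ requires $v$" is enforced by a large multiple of the submodular term $x_u(1-x_v)$, where $x$ is the indicator vector of $X$. Hence we can maximize profit under a fixed number of quotas on overlapping groups of projects, the problem proposed in [16]. Polynomially bounded knapsack constraints can be added too.

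**Network interdiction.** We wish to delete arcs of total removal cost at most $b$ so as to minimize the maximum flow from many sources to many sinks. Subdivide each arc $e=(u,v)$, of capacity $c_e$ and removal cost $r_e$, by a vertex $z_e$. The network still excludes a fixed minor. Put
$$f=\sum_{v}\big(\mathrm{supply}(v)(1-x_v)+\mathrm{demand}(v)\,x_v\big)+\sum_{e=(u,v)}c_e\,x_u(1-x_{z_e}),$$
$$h=\sum_{e=(u,v)}r_e\,x_{z_e}(1-x_v).$$
An arc leaving the cut pays either its capacity or its removal cost, and any other arc can pay neither. By the max-flow min-cut theorem, the interdiction optimum is $\min\{f:h\le b\}$. It can thus be computed in quasi-polynomial time for polynomially bounded integer removal costs.

Zenklusen [25] raises the question of whether planar interdiction with many sources and sinks is strongly NP-complete. For arc removal it is not, unless NP has quasi-polynomial algorithms.

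## 6 Conclusions

We have shown that the constraint instances missed by parametric mincuts can be solved exactly in quasi-polynomial time on every proper minor-closed class of graphs. The result concerns complexity: the exponent is large, we have not tried to optimize it, and we make no claim of practical speed.

Our proof uses binary labels in an essential way, because every undecided neighbour of a foreground component must be background. We leave open the case of submodular energies with three or more ordered labels.

# Appendix

## A Proofs

### A.1 Proof of Lemma 2

(a) By exactness, $X^*$ and $Y\cup W$ agree on $W\cup N(W)$. By (L), $\Delta_{Y\cup W}(Z)=\Delta_{X^*}(Z)$ for all $Z\subseteq W$.

(b) Since the rule is not sound, $Y\subseteq X^*$ and the set $Z=W\setminus X^*$ is nonempty. Put $Q=(Y\cup W)\setminus Z$, so that $Q\subseteq X^*$. Choose an entry $v\le\Delta_{Y\cup W}(Z)$. By (S),
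$$\Delta_{X^*}(Z)\le\Delta_Q(Z)=-\Delta_{Y\cup W}(Z)\le-v.\qquad∎$$

### A.2 Proof of Lemma 3

A restriction of a consistent signing is consistent. Hence a subset of a shattered set is shattered.

We first show that no set $I$ of size $d$ is shattered. For each of the $2^d$ subsets of $I$, the first $m$ coordinates of the sum of its entries form an integer vector in $[-dR,dR]^m$. By the choice of $d$, two distinct subsets $I_1,I_2$ give the same vector.

Assign $+1$ to $I_1\setminus I_2$ and $-1$ to $I_2\setminus I_1$. The signed sum over these indices is $(0,c)$ for some $c$, and the opposite signs give $(0,-c)$. One of these two vectors is $\le0$, so $I$ is not shattered. It follows that $\Psi(\emptyset)\le(M+1)^d\le2^k$.

Next let $s^+$ and $s^-$ be the two extensions of $s$ to an index $j$. A set shattered for either of them is shattered for $s$ and avoids $j$. If $I$ is shattered for both, then $I\cup\{j\}$ is also shattered for $s$. Therefore
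$$\Psi(s^+)+\Psi(s^-)\le\Psi(s).$$
A correction chooses the extension with the smaller value, so it at least halves $\Psi$. A consistent signing has $\Psi\ge1$, because it shatters the empty set. Thus there are at most $k$ corrections.

To compute $\Psi$, enumerate the at most $2^k$ sets of size less than $d$. For each, try every sign pattern and every subset of the extended domain. As $d\le k$, this takes time $O^*(2^{O(k)})$. ∎

### A.3 Proof of Lemma 4

Call the members of $\mathcal T$ *targets*. The territory of a target meets $X^*$ exactly in its body, and it contains every neighbour of the body that lies outside $X^*$. Since the bodies of targets are disjoint subsets of $X^*$, no target hits another target.

Let $\mathcal T'$ be the set of targets not yet accepted at the start of a pass. We describe guesses for which the pass accepts at least half of $\mathcal T'$ and no unsound rule. As $|\mathcal T|\le n$, after $q+1$ passes no target remains.

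*Step 2.* Call a rule *wide* if it hits more than $|\mathcal T'|/(2k)$ members of $\mathcal T'$. If $\mathcal T'$ is empty, no rule is wide and we guess nothing.

Otherwise draw $\lceil2k\ln(L+1)\rceil$ members of $\mathcal T'$ independently and uniformly. A given wide rule hits none of them with probability at most $1/(L+1)$. Hence, for some draw, every wide rule hits a drawn target. We guess this draw. Afterwards no live rule is wide, and every target that was killed has been accepted.

*Step 3.* Call a live rule *approved* if $\pi_s(j)=+1$ for all its entries. We make corrections for as long as one of the following cases applies.

- **Type (a).** A live rule $\rho\in\mathcal T'$ is not approved. Guess $\rho$ and an entry $j$ with $\pi_s(j)=-1$. The correction sets $s(j)=+1$. Let $Z_j$ be the set given by Lemma 2(a), so $Z_j\subseteq X^*$.
- **Type (b).** An approved rule $\rho=(Y,W)$ is not sound. Guess $\rho$ and the entry $j$ given by Lemma 2(b). The correction sets $s(j)=-1$. Let $Z_j=W\setminus X^*$.

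In both cases $\rho$ is killed, so the entries of live rules are always unassigned. In both cases $Z_j$ is a nonempty subset of the body of $\rho$, and
$$\Delta_{X^*}(Z_j)\le s(j)\,v_j. \tag{2}$$

We check that the sets $Z_j$ satisfy the hypotheses of Lemma 1. Consider a correction on $\rho$ and a later one on $\rho'$. The rule $\rho'$ survived the earlier correction.

- If $\rho$ has type (a), then $\rho'$ does not hit $\rho$.
- If $\rho$ has type (b), then $\rho$ does not hit $\rho'$.

Either way the two bodies are disjoint. If the two types differ, then in either order the body of the type (b) rule avoids the territory of the type (a) rule. That territory contains all neighbours of the type (a) body outside $X^*$. So no edge joins the two sets $Z_j$.

Lemma 1 now applies to every nonempty subfamily of the $Z_j$. Together with (2), it shows that $s$ stays consistent. By Lemma 3, after at most $k$ corrections neither case applies.

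*Step 4.* At this point every approved rule is sound, and every live member of $\mathcal T'$ is approved. The rules accepted in Steps 2 and 3 are targets, and so they are sound too.

A member of $\mathcal T'$ can be killed without being accepted only by a correction of type (b). Each such correction kills at most $|\mathcal T'|/(2k)$ members, because its rule is not wide. Hence at least half of $\mathcal T'$ is accepted.

*Resources.* Since $M\le L(2R+1)^m$, we have $\log(M+1)=O(\Lambda)$ and $k=O(m\ell\Lambda)$. A pass guesses $O(k\Lambda)$ indices of $O(\Lambda)$ bits each, and there are $O(\ell)$ passes. This gives $O(m\ell^2\Lambda^3)$ bits. The time bound follows from Lemma 3. ∎

### A.4 Proof of Lemma 5

(a) For each attachment $C$, each $Y\subseteq N(C)$ and each $\delta\in\{-R,\dots,R\}^m$, use the oracle to minimize $f(Y\cup W)$ over $W\subseteq C$ subject to $H(Y\cup W)\le H(Y)+\delta$. If the minimizer $W$ exists and is nonempty, put $(Y,W)$ in the list. The list has at most $n2^{\kappa+1}(2R+1)^m$ rules.

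Fix $C$, and let $Y^*=X^*\cap N(C)$ and $W^*=X^*\cap C$. For $W\subseteq C$, property (L) gives
$$F(Y^*\cup W)-F(Y^*\cup W^*)=\Delta_{X^*}(W\triangle W^*).$$
By (O), the minimizer for $Y=Y^*$ and $\delta=H(Y^*\cup W^*)-H(Y^*)$ is therefore $W^*$. So if $W^*\neq\emptyset$, the rule $(Y^*,W^*)$ is in the list. These rules are exact and have disjoint bodies.

Filter the list with these rules as targets. Let $e_C(Y)$ be the union of the bodies $W\subseteq C$ of accepted rules with premise $Y$. On the run given by Lemma 4, the set $e_C(Y^*)$ contains $W^*$. By soundness it is contained in $X^*\cap C=W^*$. This proves (1).

(b) The first claim holds because the body of the lift contains $D$.

Let $(Y,D)$ be $\Gamma$-exact, and let $C$ be an attachment with $N(C)\cap D\neq\emptyset$. Since $N(C)$ is a clique of $\Gamma$, it lies in $D\cup N_\Gamma(D)$. Hence
$$(Y\cup D)\cap N(C)=X^*\cap N(C).$$
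By (1), the body $W$ of the lift is the union of $D$ and the sets $X^*\cap C$ over these attachments. In particular $W\subseteq X^*$.

A vertex of $N(W)$ lies either in one of these attachments or in $N_\Gamma(D)$. In the first case it is outside $X^*$. In the second case it is outside $X^*$ or in $Y$. So the lift is exact.

Finally, the clique $N(C)$ cannot meet two separated sets. Thus no attachment contributes to the lifts of two rules with separated bodies. ∎

### A.5 Proof of Lemma 6

The maximal segments contained in $K$ partition $K$. Call them *runs*. Form a minor $J$ of $\Gamma$ by contracting each run and each region adjacent to $K$, and deleting all other vertices. It is connected.

Mark the vertices of $J$ that come from adjacent regions. Also mark the run that contains the root of the spanning tree, if that root is in $K$. At most $2a+1$ vertices are marked.

Start at an unmarked run and move to the parent of its top vertex. If the parent is outside $K$, it belongs to a marked region. If it is in $K$, then by maximality of the run we have used an edge that lies on no heavy path, and we continue from the run containing the parent. All these edges lie on one path to the root. So every vertex of $J$ is within distance $\log_2n+1$ of a marked vertex.

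A shortest path in $J$ has at most $2\log_2n+3$ vertices within that distance of any one marked vertex. Hence $J$ has diameter at most $(2a+1)(2\log_2n+3)$. Since $\Gamma$ is $\kappa$-flat, $J$ has treewidth less than
$$\sigma:=\lceil\kappa(2a+1)(2\log_2n+3)\rceil+1 .$$

Give each run the weight $|\text{run}\cap D|$, and consider the subgraph of $J$ induced by the runs. It has a set of at most $\sigma$ vertices whose removal leaves components of weight at most $|D|/2$. Let $S$ be the union of the corresponding runs. ∎

### A.6 Proof of Lemma 7

We define a hierarchy of rules, called *pieces*. The pieces of level $0$ are the pairs $(P,D)$, where $D$ is a component of $\Gamma[K\cap A]$ for a simple region $K$ of colour $1$.

Since $\xi$ agrees with $X^*$ on $A$, we have $K\cap A\subseteq X^*$. A neighbour of $D$ in $X^*\cap A$ would have colour $1$, and so would belong to $K\cap A$ and hence to $D$. Therefore $N_\Gamma(D)\cap X^*\subseteq P$. The pieces of level $0$ are thus $\Gamma$-exact, and their bodies are connected and pairwise separated.

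Given a piece $(Y,D)$ of level $i$ with $D\subseteq K\cap A$, take $S$ from Lemma 6 and put
$$Y^+=Y\cup(S\cap A).$$
Then $Y^+\subseteq X^*$, because $S\subseteq K$. The *children* of the piece are the pairs $(Y^+,D')$, where $D'$ is a component of $\Gamma[D\setminus S]$. They have level $i+1$.

A neighbour of $D'$ in $X^*$ lies in $D\cap S$ or in $Y$, and hence in $Y^+$. By induction, all pieces are $\Gamma$-exact, and the bodies at each level are connected and pairwise separated. Also $|D'|\le|D|/2$, so there are no pieces of level greater than $q$. Each level adds at most $\sigma$ segments to the premise, so all the sets $Y$ and $Y^+$ belong to $\mathcal Y$.

Number the iterations of Grow as $i=q,q-1,\dots,0$. We claim that on some run, after iteration $i$, the set $\mathcal A$ contains every piece of level $i$ and only sound rules. Before iteration $q$ this holds for the empty level $q+1$.

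Assume it holds for level $i+1$, and let $(Y,D)$ be a piece of level $i$. All its children are in $\mathcal A$, and $D\cap S\subseteq Y^+$. All rules in $\mathcal A$ are sound, and $Y^+\subseteq X^*$. Hence
$$D\subseteq\operatorname{cl}(Y^+)\subseteq X^*.$$
The set $D$ is connected and disjoint from $Y$, and all its neighbours in $X^*$ lie in $Y$. So $D$ is a component of $\Gamma[\operatorname{cl}(Y^+)\setminus Y]$, and $(Y,D)$ is listed in iteration $i$.

By Lemma 5(b), the lifts of the pieces of level $i$ are exact and have disjoint bodies. By Lemma 4, some run accepts all these lifts and no unsound lift. By Lemma 5(b) again, every rule in the new $\mathcal A$ is sound. This proves the claim.

After iteration $0$, the set $\operatorname{cl}(P)$ contains $P$ and the body of every piece of level $0$. It is contained in $X^*$ by soundness. ∎

### A.7 Proof of Theorem 1

*Correctness.* Suppose the instance is feasible. Guess the exceptional vertices and their labels correctly, and obtain (1) for the instance and its complement by Lemma 5(a).

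We maintain three invariants: $P_1\subseteq X^*$, $P_0\cap X^*=\emptyset$, and there is a colouring $\xi$ of $B$ that agrees with $X^*$ on $A=B\setminus(P_0\cup P_1)$. Initially $\xi$ is the labelling $X^*$ itself.

In each round, use the runs given by Lemma 7 for the instance and for its complement. After the round, no simple region of either colour contains an undecided vertex. We may therefore recolour any simple region without breaking the invariants.

Let $p$ be the number of regions that are adjacent to at least one other region. If $p=0$, all regions are simple and the round decides every vertex of $B$.

Otherwise, contracting these $p$ regions gives a minor of $\Gamma$, which has average degree at most $a$. So at least $p/2$ of them are simple, and at least $p/4$ of the simple ones have the same colour. Recolour those. Each merges with all its neighbours, none of which is recoloured. Every new region that has a neighbour thus contains one of the at most $3p/4$ old regions that had a neighbour and kept their colour. So $p$ drops to at most $3p/4$.

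After $\lceil\log_{4/3}n\rceil+1$ rounds we have $p=0$, and one more round gives $P_1=X^*\cap B$. By (1), the output is $X^*$.

*Running time.* On every run,
$$|\mathcal Y|\le(n^2+1)^{\sigma(q+1)}=2^{O(\ell^3)},$$
and each list in Grow has at most $n|\mathcal Y|^2$ rules. Together with Lemma 5(a), this gives $\Lambda=O(m\ell^3)$ for every list that is filtered.

By Lemma 4, each filtering guesses $O(m^4\ell^{11})$ bits. There are $O(\ell^2)$ filterings, so a run guesses $O(m^4\ell^{13})$ bits in all. Over all runs, we spend time $O^*(2^{O(m^4\ell^{13})})$ and make $2^{O(m^4\ell^{13})}$ oracle calls.

Each call is an instance of (P) on a $K_t$-minor-free graph with at most $n/2$ vertices, with the same $m$ and $R$. Its energies are restrictions of the original energies or of their complements, so bit lengths stay polynomial. The recursion has depth $O(\log n)$, and the total time is $O^*(2^{O(m^4\ell^{14})})$. ∎

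### A.8 Proof of Theorem 2

After tie-breaking, $X^*$ is one of the original minimizers, so $G[X^*]$ has treewidth at most $w$. We run Grow$(\emptyset,V)$ with $\Gamma=G$ and no attachments, with two changes.

First, the segments are the single vertices and $\sigma=w+1$. The lists then have size $2^{O(w\ell^2)}$.

Second, we use no oracle. We discard every rule $(Y,W)$ for which $G[W]$ has treewidth greater than $w$. This test takes time $O^*(2^{O(w^3)})$ per rule [5], and never discards an exact rule.

For each remaining rule we compute the profile by dynamic programming over a tree decomposition of $G[W]$. Let $W_x$ be the union of the bags at and below a node $x$. A state at $x$ for a set $T\subseteq W_x$ records three things:

- the intersection of $T$ with the bag at $x$;
- the vector $H(Y\cup T)-H(Y)$, which lies in $\{-R,\dots,R\}^m$;
- whether $T\neq W_x$.

We store the least value of $f(Y\cup T)$ for each state. By (L), these tables can be updated and joined in the usual way, in time $O^*(2^{O(w+m\ell)})$. The table at the root gives the profile, and we can run RuleFilter.

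Now repeat the proof of Lemma 7, taking as pieces of level $0$ the pairs $(\emptyset,D)$ with $D$ a component of $G[X^*]$. That proof used Lemma 6 only to find, for a body $D$, a set $S$ made of at most $\sigma$ segments with $S\cap A\subseteq X^*$ whose removal halves the components of $D$. Here $G[D]$ has treewidth at most $w$, so some set of at most $w+1$ vertices of $D$ does this.

Hence some run returns $X^*$. There are $q+1$ filterings, each with $\Lambda=O(w\ell^2+m\ell)$, and Lemma 4 gives the time bound. ∎

### A.9 Proof of Theorem 3

*Case 1.* Let $J$ be an instance of minimum bisection on an even number $r$ of vertices. This problem is NP-hard [11].

Take a grid with rows $1,\dots,r$ and columns $0,\dots,r$, and start one wire in each row. Between columns $c-1$ and $c$, the wires in rows $i$ and $i+1$ exchange rows for each $i<r$ with $i\equiv c\pmod2$. Any other wire stays in its row. This is the odd-even transposition network, which reverses the order of the wires. So every two wires are vertically adjacent in some column. The wires are paths of the 8-neighbour grid, and they partition it into sets of $r+1$ pixels.

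Identify the wires with the vertices of $J$. Give weight $r^2$ to the edges along wires. For each edge of $J$, give weight $1$ to one vertical edge between the two corresponding wires. All other weights are $0$. A minimum cut with $|X|=r(r+1)/2$ splits no wire, and so is a minimum bisection of $J$.

*Case 2.* Maximum independent set is NP-hard on planar graphs $J$ of maximum degree three [10]. Such a graph has a crossing-free drawing along the lines of a grid of polynomial size [24]. After doubling the scale, the drawing is an induced subdivision of $J$ in the grid.

Assign the interior pixels of each subdivided edge to one of its ends. This gives disjoint connected sets $B_v$, one for each vertex of $J$. There is exactly one grid edge between $B_u$ and $B_v$ if $uv$ is an edge of $J$, and none otherwise.

Let $f$ have the unary term $\partial(B_v)/2-1$ at one pixel of each $B_v$. Add large penalties for cutting an edge inside a set $B_v$, and for foreground pixels outside all these sets. For $X=\bigcup_{v\in I}B_v$, let $e(I)$ be the number of edges of $J$ inside $I$. Then $\partial(X)=\sum_{v\in I}\partial(B_v)-2e(I)$, so
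$$f(X)-\partial(X)/2=e(I)-|I|.$$
The minimum of the right side is minus the independence number of $J$. The minimum of the left side can be computed by minimizing $f$ subject to $\partial(X)=b$ for each of the polynomially many values of $b$.

*Case 3.* With $f=0$, the two problems contain Subset Sum and Exact Cover, respectively. ∎
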